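\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\bbn}{\mathbb N}
\newcommand{\content}{\operatorname{content}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\mi}{\operatorname{mi}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}

\title{Teachers, Mind Changes and VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to a constant factor, how many examples a teacher must pass to a learner in the worst case when it may not repeat an example. If a family of VC dimension $d\ge1$ can be learned from text with $t$ conjectures, then $O(dt)$ examples suffice, even for a learner that ignores their order, and some finite families require $dt$. The upper bound allows teacher and learner to be noncomputable. We show that it fails for computable learners, and also for teachers that must pass or discard each example on arrival, already in VC dimension at most two.
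\end{abstract}

\maketitle

\section{Introduction}

How much does a teacher lose if it may not repeat itself? In the model of Beros and de la Higuera \cite{BH}, a teacher reads an enumeration of an unknown set and passes some of the data to a learner, which sees nothing else. They show that a family learnable with polynomially many mind changes can be taught with a dataset of polynomial size \cite[Theorem 5.3]{BH}. Their teacher announces the hypothesis $n$ by repeating one example $n$ times, which is free because only distinct examples are counted. The same device appears in their separation of teachers from oracles \cite[Lemma 3.7]{BH}. We ask how much of the theorem survives for \emph{selectors}, the teachers that pass each example at most once.

The answer is governed by the Vapnik--Chervonenkis (VC) dimension. Suppose that a family of dimension $d\ge1$ is learnable from text with $t$ conjectures, that is, with $t-1$ mind changes. We prove that a selector needs to pass at most $1000(d+1)t$ examples, even if the learner sees them as an unordered set. For all $d$ and $t$ there is a finite family on which $dt$ examples are necessary, even if the learner sees their order (Theorem \ref{main}). The teacher and learner in the upper bound need not be computable, and this cannot be repaired: on one indexed family with $d\le 2$ and $t\le3$, no computable learner achieves any bound (Theorem \ref{effective}). The selector must also be allowed to go back to earlier examples. Without that ability, a family of $3n$ sets with $d\le2$ and $t=1$ can require $n$ examples (Theorem \ref{filters}).

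The closest earlier work concerns a single act of teaching. The members of a finite class of dimension $d$ can be matched with distinct consistent labelled samples of size at most $d$; see Mansouri, Simon, Singla and Zilles \cite{MSSZ} and Simon and Telle \cite{ST}. We borrow the matching point of view from that work. As there, and as in sample compression \cite{FW,KW}, the learner may draw information from the teacher's choice of examples. If collusion is excluded in the sense of Goldman and Mathias \cite{GM,KSZ}, a single act of teaching can require order $d^2$ examples, as Hanneke and Shaeiri recently showed \cite{HS}. Our teacher does not know the target and cannot withdraw an example, so the set it has passed behaves like the write-once memory of Rivest and Shamir \cite{RS}. Here, however, the message determines which cells may be written. We know of no earlier upper bound for this problem in terms of $d$ and $t$ alone.

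The difficulty is that the learner cannot tell new examples from old ones, so matchings chosen for different rounds collide. We show that the collisions can be resolved at an amortized cost of $O(d)$ examples per round, independently of the number of rounds and of the sizes of the sets.

\section{Background}

We work with learning in the limit from positive data \cite{Gold}. Learners and teachers are arbitrary functions unless they are said to be computable. A computable learner may be partial, but must be defined on the strings it receives.

\begin{Definition}
Let $\cF=\{F_n\}$ be a finite or countable family of nonempty subsets of $\bbn$. It is an \emph{indexed family} if the sets $F_n$ are uniformly computably enumerable. We write $\mi(F)$ for the least index of $F\in\cF$.

A \emph{learner} maps finite strings of numbers to indices or to the symbol ``?''. It \emph{learns $\cF$ from text} if, on every enumeration of every $F\in\cF$, its outputs converge to an index of $F$. To count its \emph{conjectures} on an enumeration, delete every ``?'' from its outputs and merge consecutive equal entries. An indexed family is \emph{PMC-learnable} if a computable learner learns it from text with a number of conjectures polynomial in $\mi(F)$.
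\end{Definition}

We use the following notation and standard facts.

\begin{enumerate}
\item $\content(\sigma)$ is the set of entries of the string $\sigma$, and $\langle\cdot,\cdot\rangle$ is a computable pairing bijection.

\item A family $\cA$ \emph{shatters} a finite set $Y$ if every subset of $Y$ is a \emph{trace} $A\cap Y$ with $A\in\cA$. We write $\vc_{\cA}(X)$ for the supremum of the sizes of the shattered subsets of $X$. The \emph{VC dimension} of $\cA$ is $\vc_{\cA}(\bbn)$. Every shattered set is contained in a member of $\cA$.

\item $\Phi_k(n)=\sum_{i\le k}\binom ni$. For $k\geq 1$ and real $N\ge\max(n,k)$ we have $\Phi_k(n)\le(eN/k)^k$.

\item \emph{Pajor's lemma} \cite{Pajor}. A finite family $\cA$ shatters at least $|\cA|$ sets. In particular, if $|X|=n$ and $\vc_{\cA}(X)\le d$, then $\cA$ has at most $\Phi_d(n)$ traces on $X$.

\item \emph{The one-inclusion bound} \cite{HLW}. Let $\cW$ be a finite family of VC dimension at most $\Delta$. The graph joining two members of $\cW$ when they differ in exactly one element has at most $\Delta|\cW|$ edges.

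\item \emph{Hall's theorem} \cite{Hall}, with capacities. Let $\lambda$ be a positive integer. Suppose that every left vertex of a bipartite graph has finitely many neighbours, and that every finite set $P$ of left vertices has at least $|P|/\lambda$ neighbours. Then each left vertex can choose a neighbour so that no vertex is chosen more than $\lambda$ times.

\item \emph{The local lemma} \cite[Lemma 5.1.1]{AS}. Let $E_1,\dots,E_n$ be events, each determined by some of a collection of independent random variables. Write $i\sim j$ if $i\ne j$ and $E_i,E_j$ share a variable. If there are $z_i\in[0,1)$ with $\Pr(E_i)\le z_i\prod_{j\sim i}(1-z_j)$ for all $i$, then with positive probability no $E_i$ occurs.

\item \emph{Gold's obstruction} \cite{Gold}. A family that contains an infinite strictly increasing chain and its union is not learnable from text by any function.
\end{enumerate}

Apart from computability, the teachers below are those of \cite{BH}. We make explicit that a teacher's total output may be finite.

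\begin{Definition}\label{teacher}
A \emph{teacher} is a map $T$ from strings to strings such that $\content(T(\sigma))\subseteq\content(\sigma)$, and $T(\sigma)$ is a prefix of $T(\sigma')$ whenever $\sigma$ is a prefix of $\sigma'$. For an enumeration $f$, let $T\circ f$ be the finite or infinite sequence that $T$ produces on $f$.

A pair $(M,T)$ \emph{learns} $\cF$ if the following holds for every enumeration $f$ of every $F\in\cF$. There is a finite prefix $\tau$ of $T\circ f$ such that $M(\tau)$ is an index of $F$ and $M$ takes this value on all longer finite prefixes of $T\circ f$. The shortest such $\tau$ is the \emph{decisive prefix}, and its length is the \emph{cost} of $(M,T)$ on $f$.
\end{Definition}

The learner sees no pauses in the teacher's output. Note that if $M$ is wrong on a prefix of $T\circ f$, then the decisive prefix properly extends that prefix.

\section{Selectors}\label{sec-selectors}

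\begin{Definition}
A teacher $T$ is a \emph{selector} if no string $T(\sigma)$ contains a repetition. A learner $M$ is \emph{set-driven} if $M(\tau)$ depends only on $\content(\tau)$.
\end{Definition}

For a selector, the cost is the number of distinct examples received before convergence, which is the dataset size of \cite{BH}. Our first example shows that the interesting families are those with finite members.

\begin{Example}
Let $\cF$ be an indexed family of infinite sets, learned from text by a computable $M_0$. Compute $u_0<u_1<\cdots$ with $u_{\langle n,j\rangle}\in F_n$ for all $n$ and $j$. Let $M$ output $n$ if the largest number it has received is some $u_{\langle n,j\rangle}$. Whenever the current conjecture $n$ of $M_0$ differs from that of $M$, the teacher waits for some $u_{\langle n,j\rangle}$ larger than everything it has passed, and passes it. This computable pair learns $\cF$ with at most one example for each conjecture of $M_0$.
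\end{Example}

For $d\ge1$, let $b(d)$ be the least $b\ge2d$ with $\binom bd>\sum_{j<d}b^j$. Thus a set of size $b(d)$ has more $d$-element subsets than strings of length less than $d$.

\begin{Lemma}\label{lower}
For all $d,t\ge1$ there is a finite family of finite sets, of VC dimension $d$ and learnable from text with at most $t$ conjectures, such that every learner--selector pair that learns it has cost at least $dt$ on some enumeration.
\end{Lemma}

\begin{proof}
We define \emph{histories} recursively. The empty sequence is a history. Each history $h$ of length less than $t$ receives its own block $Z_h$ of $b(d)$ numbers, disjoint from all other blocks. Appending a $d$-element subset of $Z_h$ to $h$ gives another history. The family consists of the sets $C_h=A_1\cup\dots\cup A_i$ for the nonempty histories $h=(A_1,\dots,A_i)$.

Take $u\in Z_h$ and $v\in Z_{h'}$, where $h\ne h'$ and $h$ is no longer than $h'$. All members containing $v$ have the same trace on $Z_h$, so $\{u,v\}$ is not shattered. The nonempty traces on a single block are its $d$-element subsets. Hence the dimension is $d$. The members contained in $C_h$ are those given by the nonempty prefixes of $h$. So the learner that conjectures the content of its input whenever this is a member, and outputs ``?'' otherwise, succeeds with at most $t$ conjectures.

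Let $(M,T)$ learn the family, with $T$ a selector. We construct histories $h_i$ of length $i$ and strings $\sigma_i$ over $C_{h_i}$ such that $T(\sigma_i)$ lists all of $C_{h_i}$. For $i\ge1$, the string $T(\sigma_i)$ will be the decisive prefix for an enumeration of $C_{h_i}$. Begin with $h_0$ and $\sigma_0$ empty and $C_{h_0}=\emptyset$.

Given $h_i$ and $\sigma_i$ with $i<t$, choose for each $d$-element set $A\subseteq Z_{h_i}$ an enumeration $f_A$ of $C_{h_i}\cup A$ that extends $\sigma_i$. Its decisive prefix extends $T(\sigma_i)$, since that string is empty or has a wrong value under $M$. As $T$ is a selector, the decisive prefix is $T(\sigma_i)\rho_A$ for a repetition-free string $\rho_A$ over $A$. The strings $\rho_A$ are distinct, so one of them has length $d$. Append that $A$ to $h_i$, and let $\sigma_{i+1}$ be a prefix of $f_A$ on which $T$ outputs $T(\sigma_i)\rho_A$. At $i=t$ the cost is $dt$.
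\end{proof}

It follows that the theorem of \cite{BH} does not extend to selectors without a further hypothesis.

\begin{Proposition}\label{unbounded}
There is an indexed family, computably learnable from text with at most two conjectures, on one member of which every learner--selector pair that learns the family has unbounded cost.
\end{Proposition}

\begin{proof}
Take disjoint computable blocks $Z_d\subseteq\bbn\setminus\{0\}$ of size $b(d)$, for $d\geq1$. The family consists of $\bbn$ and, for each $d$, the $d$-element subsets of $Z_d$. A learner conjectures $\bbn$ once $0$ has appeared, and before that conjectures the content of its input whenever this is a member.

By the first step of the preceding proof, for each $d$ there is a $\sigma$ such that $T(\sigma)$ has length $d$ and $M(T(\sigma))$ is an index of a finite set. On an enumeration of $\bbn$ extending $\sigma$, the cost exceeds $d$.
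\end{proof}

\subsection{Growing Codes}

We turn to the upper bound. Its core is a game on a family $\cG$ of finite sets. A map $L$ from finite sets to $\cG$ is fixed in advance. The teacher holds a set $S$, initially empty. In each round an adversary names a member $C\supseteq S$, and the teacher must enlarge $S$ to a set $X\subseteq C$ with $L(X)=C$.

One might hope for a map $L$ that permits a short move from every position. No such map exists in general.

\begin{Proposition}\label{ramsey}
For every $k$ there is a finite family $\cG$ of VC dimension $1$ with the following property. For every map $L$ there are $S\subseteq C\in\cG$ such that $L(X)\ne C$ whenever $S\subseteq X\subseteq C$ and $|X\setminus S|\le k$.
\end{Proposition}

\begin{proof}
Fix $m>(k+1)^2$ and a large finite set $Z$, and let $\cG=\{Z\setminus\{z\}:z\in Z\}$. Give $V\subseteq Z$ the colour $i$ if $L(Z\setminus V)$ omits the $i$th element of $V$, and the colour $0$ if it omits no element of $V$. By Ramsey's theorem there is an $m$-element set $U$ whose $j$-element subsets all have the same colour $c_j$, for each $j\le m$.

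Let $S=Z\setminus U$. Suppose that $X$ adds $i\le k$ elements to $S$, and that $L(X)=Z\setminus\{z\}\supseteq X$. Then the position of $z$ in $U$ lies between $c_{m-i}$ and $c_{m-i}+i$. This accounts for at most $(k+1)^2$ of the $m$ members that contain $S$.
\end{proof}

We therefore ask for short moves only from positions where much of $C$ is unused and $S$ is comparatively close to a member of $\cG$. Until the end of Lemma \ref{rounds}, $\cG$ is a family of finite subsets of $\bbn$ with $\emptyset\in\cG$, and $d(C)=\max(1,\vc_{\cG}(C))$.

\begin{Definition}
Let $S\subseteq C\in\cG$, and put $d=d(C)$ and $m=|C\setminus S|$. The pair $(S,C)$ is \emph{wide}, of \emph{type} $(d,m)$, if
\begin{enumerate}
\item $m\ge1000d$, and
\item there is a $B\in\cG$ with $B\subseteq S$ and $|S\setminus B|\le m$.
\end{enumerate}
\end{Definition}

When a type $(d,m)$ is under discussion we write $x=m/d$. Since $x\ge1000$,
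\begin{equation}\label{basic}
m\le x^d,\qquad x^{2d}\le2^m,\qquad x\le2^{\sqrt x}.
\end{equation}

The next lemma says that $d$ further examples narrow the position down to a short list. The length of the list does not depend on $|S|$.

\begin{Lemma}\label{list}
Let $d\ge1$ and $m\ge1000d$. There is a map $\psi_{d,m}$, defined on all pairs $S\subseteq C\in\cG$ with $d(C)\le d$ and $|C\setminus S|\le m$, such that
\[
S\subseteq\psi_{d,m}(S,C)\subseteq C,\qquad|\psi_{d,m}(S,C)\setminus S|\le d,
\]
and no value is taken more than $x^{2d}$ times.
\end{Lemma}

\begin{proof}
Let $\cA=\{C\in\cG:d(C)\le d\}$. A set shattered by $\cA$ lies inside one of its members, so $\cA$ has dimension at most $d$. Let $\cW$ consist of the sets obtained by deleting at most $m$ elements from a member of $\cA$. On a set of size $10m$, the number of traces of $\cW$ is at most
\[
\Phi_d(10m)\,\Phi_m(10m)\le(10e)^{2m}<2^{10m}.
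\]
Thus $\cW$ has dimension less than $10m$.

A \emph{cube} is a collection $\{S\cup A':A'\subseteq A\}$ with $S\cap A=\emptyset$ and $|A|\le d$. Put $\lambda=\Phi_d(20m)\le(20ex)^d\le x^{2d}$. We claim that a finite $\cW'\subseteq\cW$ contains at most $\lambda|\cW'|$ cubes. By the one-inclusion bound, a nonempty $\cW'$ has a member $X$ of degree at most $20m$. A cube through $X$ is determined by its set $A$, and each element of $A$ gives an edge at $X$. Hence at most $\lambda$ cubes pass through $X$. Deleting $X$ and using induction proves the claim.

Join each pair $(S,C)$ in the statement to all $X$ with $S\subseteq X\subseteq C$ and $|X\setminus S|\le d$. Let $P$ be a finite set of pairs, and let $\cW'\subseteq\cW$ be its set of neighbours. For each $S$, the family $\cA_S=\{C\setminus S:(S,C)\in P\}$ has dimension at most $d$, and by Pajor's lemma it shatters at least $|\cA_S|$ sets $A$. Each such $A$ lies in some $C\setminus S$ with $(S,C)\in P$, so the cube determined by $S$ and $A$ lies in $\cW'$. Distinct choices of $(S,A)$ give distinct cubes. Therefore $|P|=\sum_S|\cA_S|\le\lambda|\cW'|$, and Hall's theorem gives the map.
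\end{proof}

To single out one entry of the list, the teacher needs many ways of reaching a list. The next lemma supplies them, while limiting the number of positions that compete for the same move. It is here that the set $B$ is used.

\begin{Lemma}\label{extensions}
To every wide pair $(S,C)$, of type $(d,m)$, we can assign a collection of sets $S'$, called its \emph{extensions}, so that the following hold.
\begin{enumerate}
\item Each extension satisfies $S\subseteq S'\subseteq C$ and $|S'\setminus S|=19d$.
\item The pair has at least $(x/20)^{19d}$ extensions.
\item For fixed $C$, $m$ and $S'$, at most $8^m$ wide pairs $(S,C)$ with $|C\setminus S|=m$ have $S'$ as an extension.
\end{enumerate}
\end{Lemma}

\begin{proof}
Fix $C$ and $m$, and let $\cU$ consist of the $m$-element sets $U=C\setminus S$ for which $(S,C)$ is wide. For each $U\in\cU$ choose $B_U\in\cG$ such that $D_U=C\setminus B_U$ contains $U$ and has at most $2m$ elements.

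Let $\cU'\subseteq\cU$. If $Y$ is a uniformly random subset of $C$, then $D_U\cap Y=U$ with probability $2^{-|D_U|}\ge4^{-m}$. So for some $Y$, the family $\cU''=\{U\in\cU':D_U\cap Y=U\}$ has at least $4^{-m}|\cU'|$ members. These members have the form $Y\setminus B_U$. A set shattered by $\cU''$ is therefore a subset of $C$ shattered by $\cG$, and has size at most $d$. By Pajor's lemma, at least $4^{-m}|\cU'|$ sets of size at most $d$ are contained in members of $\cU'$. Hall's theorem now gives sets $K(U)\subseteq U$ of size at most $d$, with no value taken more than $4^m$ times.

The extensions of $(S,C)$ are the sets $S\cup A$ with $A\subseteq U\setminus K(U)$ and $|A|=19d$, where $U=C\setminus S$. Their number is at least
\[
\binom{m-d}{19d}\ge\Big(\frac{x-1}{19}\Big)^{19d}\ge\Big(\frac x{20}\Big)^{19d}.
\]
If $S'$ is an extension, then $K(U)\subseteq C\setminus S'$. Given $C$ and $S'$, there are thus at most $2^m$ possibilities for $K(U)$, and for each at most $4^m$ possibilities for $U$.
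\end{proof}

\begin{Lemma}\label{code}
There is a map $L$ from the finite subsets of $\bbn$ to $\cG$ such that $L(C)=C$ for all $C\in\cG$, and such that every wide pair $(S,C)$ has a set $X$ with
\[
S\subseteq X\subseteq C,\qquad|X\setminus S|\le20\,d(C),\qquad L(X)=C.
\]
\end{Lemma}

\begin{proof}
Let $(S,C)$ be wide of type $(d,m)$, and consider the sets $X=\psi_{d,m}(S',C)$ as $S'$ ranges over its extensions. Each lies between $S$ and $C$ and has $|X\setminus S|\le20d$. Since $20^{19}<10^{25}$ and $x^6\ge10^{18}$, the number of distinct such sets is at least
\[
(x/20)^{19d}\,x^{-2d}\ge(x^{11}/10^7)^d.
\]
Discard $X$ if some $C'\in\cG$ satisfies $X\subseteq C'$ and $|C'\setminus X|\le d\sqrt x$. Call the remaining sets the \emph{options} of $(S,C)$. No option belongs to $\cG$.

If $X$ is discarded because of $C'$, then $X\setminus S$ lies in the trace of $C'$ on $C\setminus S$. This trace has size at most $20d+d\sqrt x\le2d\sqrt x$. There are at most $(ex)^d$ traces of $\cG$ on $C\setminus S$, and a trace of this size has at most $(e\sqrt x/10)^{20d}$ subsets of size at most $20d$. As $e^{21}<10^{10}$, at most $(x^{11}/10^{10})^d$ sets are discarded. The number $q$ of options therefore satisfies
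\begin{equation}\label{many}
q\ge\tfrac12(x^{11}/10^7)^d\ge x^{8d}.
\end{equation}

We now choose $L$ at random. Put $L(X)=X$ for $X\in\cG$. For $X\notin\cG$, call $C$ a \emph{candidate} of type $(d,m)$ if $X$ is an option of a wide pair $(S,C)$ of that type. By Lemma \ref{list} there are at most $x^{2d}$ candidates of type $(d,m)$. Give each of them weight $x^{-5d}$. By \eqref{basic}, the total weight over all types is at most $\sum_{m\ge1000}m\cdot m^{-3}<1$. Give the remaining weight to $\emptyset$, and choose the values $L(X)$ independently from these distributions.

For a wide pair $(S,C)$ of type $(d,m)$, let $E_{S,C}$ be the event that $L(X)\ne C$ for all of its $q$ options. With $p=x^{-5d}$ we have $\Pr(E_{S,C})\le e^{-pq}$. By \eqref{basic} and \eqref{many}, $pq\ge m^3$. Assign to this event the number $z=2^{-12m}$.

Fix an option $X$ of $(S,C)$. By Lemmas \ref{list} and \ref{extensions} and by \eqref{basic}, it is an option of at most $2^{m'}8^{m'}$ wide pairs of any type $(d',m')$. Summing over $d'\le m'$ gives at most $32^{m'}$ pairs for each $m'$. If $(S'',C')$ is one of them, then $S''\subseteq X\subseteq C'$, so $|C'\setminus X|\le m'$. Since $X$ was not discarded from the options of $(S,C)$, it follows that $m'>d\sqrt x$. The numbers assigned to the events that involve $L(X)$ thus sum to at most
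\[
\sum_{m'>d\sqrt x}2^{-7m'}\le2\cdot2^{-7d\sqrt x}\le2x^{-7d}\le p/4.
\]
We have $1-z'\ge e^{-2z'}$ for $0\le z'\le1/2$. So the product of the factors $1-z'$, over all events sharing a variable with $E_{S,C}$, is at least $e^{-pq/2}$. Finally $e^{-pq/2}\le e^{-m^3/2}\le z$. Hence the local lemma applies to every finite collection of these events.

List the wide pairs, and let $L_n$ be a map that avoids the first $n$ events. Pass to a subsequence along which, for every $X$ and $C$, the truth value of $L_n(X)=C$ is eventually constant. Put $L(X)=C$ if this value is eventually true, and $L(X)=\emptyset$ if there is no such $C$. Each wide pair $(S,C)$ has finitely many options, so one of them has $L_n(X)=C$ infinitely often along the subsequence. For that option, $L(X)=C$.
\end{proof}

A move from a position that is not wide may be long, but the earlier moves pay for it.

\begin{Lemma}\label{rounds}
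With the map $L$ of Lemma \ref{code}, the teacher has a strategy with the following property. If the adversary has named $C_1,\dots,C_t$ and $d(C_j)\le d$ for all $j$, then the teacher holds at most $1000dt$ elements.
\end{Lemma}

\begin{proof}
If $(S,C)$ is wide, the teacher makes the \emph{short move} given by Lemma \ref{code}. Otherwise it \emph{flushes}, by moving to $C$ itself. In both cases $L$ maps the new set to $C$.

Suppose there are $a$ short moves. Together they add at most $20da$ elements. Consider a flush from $S$ to $C$, and let $B\in\cG$ be the result of the previous flush, or $\emptyset$ if there was none. Since $(S,C)$ is not wide, either $|C\setminus S|<1000d$ or $|C\setminus S|<|S\setminus B|$. The sets $S\setminus B$ for different flushes are disjoint and consist of elements added by short moves. The total is therefore at most $40da+1000d(t-a)\le1000dt$.
\end{proof}

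We can now state the main result. Its upper bound depends only on the VC dimension inside the target.

\begin{Theorem}\label{main}
\ 
\begin{enumerate}
\item Suppose $M_0$ learns a countable family $\cF$ from text. There are a set-driven learner $M$ and a selector $T$, not necessarily computable, such that $(M,T)$ learns $\cF$. On any enumeration of $F\in\cF$ on which $M_0$ makes $t$ conjectures, $T$ passes at most $1000(\vc_{\cF}(F)+1)\,t$ examples in total.
\item For all $d,t\ge1$, some finite family of VC dimension $d$ is learnable from text with at most $t$ conjectures, but forces every learner--selector pair that learns it to have worst-case cost at least $dt$.
\item If $\cF$ is PMC-learnable and $\vc_{\cF}(F)$ is bounded by a polynomial in $\mi(F)$, then some learner--selector pair, not necessarily computable, learns $\cF$ with cost polynomial in $\mi(F)$. The hypothesis on $\vc_{\cF}$ cannot be omitted.
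\end{enumerate}
\end{Theorem}

\begin{proof}
Part (2) is Lemma \ref{lower}. Part (3) follows from part (1) and Proposition \ref{unbounded}.

For (1), let $\cG$ consist of the initial segments $F\cap[0,r)$ with $F\in\cF$ and $r\in\bbn$. If $\cG$ shatters a nonempty set $Y$, then the traces containing $\max Y$ are also traces of $\cF$, so $\cF$ shatters $Y\setminus\{\max Y\}$. Thus
\begin{equation}\label{local}
d(C)\le\vc_{\cF}(F)+1\qquad\text{whenever }C\in\cG\text{ and }C\subseteq F.
\end{equation}

For $C\in\cG$, let $\pi(C)=\mi(C)$ if $C\in\cF$. Otherwise let $\pi(C)$ be the least $n$ such that $C$ is an initial segment of $F_n$. We claim that $\pi(F\cap[0,r))=\mi(F)$ for every $F\in\cF$ and all large $r$. This is clear if $F$ is finite. If $F$ is infinite, Gold's obstruction shows that only finitely many of its initial segments belong to $\cF$. Moreover, for each $j<\mi(F)$, only finitely many of them are initial segments of $F_j$. The claim follows.

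Take $L$ from Lemma \ref{code} and define $M(\tau)=\pi(L(\content(\tau)))$. The teacher runs $M_0$ on its input $\sigma$. Let $S$ be the set passed so far and $F_n$ the latest conjecture of $M_0$. The teacher does nothing if there is no conjecture yet, if $S\not\subseteq F_n$, or if $\pi(L(S))=\mi(F_n)$. Otherwise, let $C$ be the shortest initial segment of $F_n$ with $S\subseteq C$ and $\pi(C)=\mi(F_n)$; it exists by the claim. If $C\subseteq\content(\sigma)$, the teacher plays one round of the strategy of Lemma \ref{rounds} against $C$ and passes the new elements. If not, it waits for more input.

This teacher is a selector. After a round, $M$ outputs $\mi(F_n)$, so no further round is played until $M_0$ changes its conjecture. Hence there are at most $t$ rounds. Every set $C$ used in a round lies inside the target $F$, so \eqref{local} and Lemma \ref{rounds} give the bound. Once $M_0$ has converged, either $M$ is already correct, or the teacher waits for a fixed finite subset of $F$ and then plays a last round. In both cases $T\circ f$ is finite and $M$ maps it to $\mi(F)$.
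\end{proof}

\section{Computable Selectors}

For a finite family of finite sets, the learner in Theorem \ref{main} is a finite table, and the teacher is computable whenever $M_0$ is. For infinite indexed families the situation is different. Diagonalization is known to show that some computably learnable families have no computable set-driven learner \cite{Fulk}. In the family below, a computable set-driven learner does succeed with a computable selector. What fails is every bound on the cost.

\begin{Theorem}\label{effective}
There is an indexed family $\cF$ with $F_0=\bbn$ such that the following hold.
\begin{enumerate}
\item $\cF$ has VC dimension at most $2$, and a computable learner learns it from text with at most three conjectures.
\item Some computable set-driven learner and computable selector learn $\cF$.
\item If $M$ is computable, $T$ is any selector and $(M,T)$ learns $\cF$, then the cost of $(M,T)$ on enumerations of $\bbn$ is unbounded.
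\end{enumerate}
\end{Theorem}

\begin{proof}
Let $M_1,M_2,\dots$ be an effective list of the partial computable learners in which each occurs infinitely often. Choose disjoint computable blocks $Z_e$ of positive even numbers with $|Z_e|=b(e)$. For each $e\ge1$ we make successive \emph{attempts}, one for each $e$-element subset of $Z_e$ in a fixed order. The first begins at stage $0$.

When the attempt for $A$ begins at stage $s$, it takes the index $n=1+\langle e,s\rangle$ and enumerates $A$ into $F_n$. It then searches for a string $\tau$ over $A$ with $|\tau|<e$ and $M_e(\tau)=n$. If one is found, at a stage $s'>s$, we enlarge $F_n$ to $Z_e\cup\{y\}$, where $y=2\langle e,s'\rangle+1$ is called the \emph{marker} of the attempt. The next attempt then begins at stage $s'$. Every index not taken by an attempt names $\bbn$.

It is decidable whether an index is taken and whether a number is a marker, so $\cF$ is an indexed family. Successful attempts for $e$ find distinct strings, because they have distinct indices. By the choice of $b(e)$, some attempt never succeeds. Let $A_e$ be its set. The members of $\cF$ are then $\bbn$, the sets $A_e$, and the sets $Z_e\cup\{y\}$ for the markers $y$ of attempts for $e$. Each $A_e$ has exactly one index.

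For (1), suppose that a three-element set $Y$ is shattered. Each element of $Y$ lies in at least four members, so $Y$ lies in the union of the blocks. Each pair in $Y$ lies in at least two members, so $Y$ lies in a single block $Z_e$. But the only possible traces on $Y$ are then $\emptyset$, $Y$ and $A_e\cap Y$, a contradiction.

The learner $M_0$ applies the first of the following rules that fits its input $\sigma$, and outputs ``?'' if none does.
\begin{itemize}
\item If $0$ has appeared, output $0$.
\item If a marker has appeared, output the index of the attempt with the first such marker.
\item If $\content(\sigma)$ is the set of an attempt begun by stage $|\sigma|$, output the index of that attempt.
\end{itemize}
This learner is correct, and each rule contributes at most one conjecture on any enumeration.

For (2), whenever $M_0$ makes a new conjecture, the selector passes the data that caused it: the set of the attempt, the marker, or $0$. The learner outputs $0$ if it has received $0$, and otherwise decodes the marker if it has received one. Failing that, if it has received exactly $e$ elements of $Z_e$, it searches for the attempt with that set and outputs its index. In all other cases it outputs ``?''. The search terminates on everything this selector sends.

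For (3), take any $e$ with $M=M_e$, and consider an enumeration of $A_e$. The learner maps its decisive prefix $\tau$ to the unique index of $A_e$. Since the attempt for $A_e$ never succeeds, $|\tau|\ge e$. Choose an initial segment of the enumeration on which $T$ has produced $\tau$, and extend it to an enumeration of $\bbn$. The cost on this enumeration exceeds $e$, and $e$ can be arbitrarily large.
\end{proof}

By Theorem \ref{main}, a noncomputable pair learns the same family with bounded cost. The construction enlarges sets by small elements at late stages. We do not know whether a uniformly decidable family can have the properties in Theorem \ref{effective}.

\section{Filters}

The selector of Theorem \ref{main} passes examples that may have arrived long before. Our last result shows that this ability is essential.

\begin{Definition}
A selector $T$ is a \emph{filter} if $T(\sigma u)$ is either $T(\sigma)$ or $T(\sigma)u$, for every string $\sigma$ and number $u$.
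\end{Definition}

A filter may remember everything it has seen, but it can pass only the current example.

\begin{Theorem}\label{filters}
\ 
\begin{enumerate}
\item Every family of $N$ sets is learned by a learner--filter pair with cost at most $N-1$.
\item For every $n\ge1$ there is a family of $3n$ finite sets, of VC dimension at most $2$, that is learnable from text with one conjecture and learnable with a selector at cost $2$, but on which every learner--filter pair that learns it has worst-case cost at least $n$.
\end{enumerate}
\end{Theorem}

\begin{proof}
For (1), let $V$ be the collection of members that contain all examples passed so far. The filter passes an example exactly when some member of $V$ omits it, and the learner conjectures a member of $V$ that is minimal under inclusion. Each example passed shrinks $V$, which always contains the target. Every member of the final $V$ contains every element of the target, so the last conjecture is correct.

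For (2), take distinct numbers $a_{i,0},a_{i,1},a_{i,2},y_i$ for $1\le i\le n$, and call these four the elements of \emph{level} $i$. For $c\in\{0,1,2\}$ put
\[
D_i=\{a_{j,k}:j<i,\ k\in\{0,1,2\}\},\qquad C_{i,c}=D_i\cup\{a_{i,c},y_i\}.
\]
All members containing a given element of level $j$ have the same trace on each lower level, so a shattered set lies within one level. There are at most five traces on a level, so the dimension is at most $2$. The examples $a_{i,c}$ and $y_i$ together identify $C_{i,c}$. A learner can wait for such a pair before conjecturing, and a selector can wait for it and pass it.

Let $(M,T)$ learn the family, with $T$ a filter, and suppose that $\content(\sigma)=D_i$. We claim that for some $c$, the filter passes $a_{i,c}$ when it arrives immediately after $\sigma$. Otherwise, on each of the three enumerations $\sigma\,a_{i,c}\,y_i\,y_i\cdots$, the total output of $T$ is $T(\sigma)$ or $T(\sigma)y_i$. Two strings cannot identify three targets, which proves the claim.

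Append to $\sigma$ an element $a_{i,c}$ given by the claim, followed by the other two numbers $a_{i,k}$. The new string has content $D_{i+1}$ and a strictly longer image under $T$. Starting from the empty string, we obtain a $\sigma$ with content $D_n$ and $|T(\sigma)|\ge n-1$. The value $M(T(\sigma))$ is wrong for some $C_{n,c}$. On an enumeration of that set extending $\sigma$, the cost is at least $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.

\bibitem{BH} A. A. Beros and C. de la Higuera, \emph{Teachers, learners and oracles}, arXiv:1504.03623, 2015.

\bibitem{FW} S. Floyd and M. K. Warmuth, \emph{Sample compression, learnability, and the Vapnik--Chervonenkis dimension}, Machine Learning 21 (1995), 269--304.

\bibitem{Fulk} M. A. Fulk, \emph{Prudence and other conditions on formal language learning}, Information and Computation 85 (1990), 1--11.

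\bibitem{Gold} E. M. Gold, \emph{Language identification in the limit}, Information and Control 10 (1967), 447--474.

\bibitem{GM} S. A. Goldman and H. D. Mathias, \emph{Teaching a smarter learner}, Journal of Computer and System Sciences 52 (1996), 255--267.

\bibitem{Hall} M. Hall, Jr., \emph{Distinct representatives of subsets}, Bulletin of the American Mathematical Society 54 (1948), 922--926.

\bibitem{HS} S. Hanneke and A. Shaeiri, \emph{Refuting the RTD, NCTD, and stable sample compression conjectures}, arXiv:2612.23478, 2026.

\bibitem{HLW} D. Haussler, N. Littlestone and M. K. Warmuth, \emph{Predicting $\{0,1\}$-functions on randomly drawn points}, Information and Computation 115 (1994), 248--292.

\bibitem{KSZ} D. Kirkpatrick, H. U. Simon and S. Zilles, \emph{Optimal collusion-free teaching}, Algorithmic Learning Theory, 2019; arXiv:1903.04012.

\bibitem{KW} D. Kuzmin and M. K. Warmuth, \emph{Unlabeled compression schemes for maximum classes}, Journal of Machine Learning Research 8 (2007), 2047--2081.

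\bibitem{MSSZ} F. Mansouri, H. U. Simon, A. Singla and S. Zilles, \emph{On batch teaching with sample complexity bounded by VCD}, Advances in Neural Information Processing Systems 35, 2022.

\bibitem{Pajor} A. Pajor, \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}, Travaux en Cours 16, Hermann, 1985.

\bibitem{RS} R. L. Rivest and A. Shamir, \emph{How to reuse a ``write-once'' memory}, Information and Control 55 (1982), 1--19.

\bibitem{ST} H. U. Simon and J. A. Telle, \emph{The hierarchy of saturating matching numbers}, arXiv:2503.14061, 2025.

\end{thebibliography}

\end{document}
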